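# A Short Proof of the Solution Set Decomposition for Affine Variational Inequalities on Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yen and Yang proved that an affine variational inequality (AVI) on a real normed space, defined by a bounded linear operator and a generalized polyhedral convex set, has a solution set which is a finite union of generalized polyhedral convex sets. We give a short self-contained proof under the same assumptions. One test direction is chosen for each sign pattern of the constraint functionals, and these directions yield explicit inequalities for the pieces. The argument needs no multipliers, no representation theorem, and no passage to closures. A short proof of the Lagrange multiplier rule is also included.

**Keywords:** Affine variational inequality, Normed space, Generalized polyhedral convex set, Solution set, Sign vector, Test direction

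## 1 Introduction

The solution set of a finite-dimensional affine variational inequality (AVI) need not be convex, but it can always be split into finitely many convex polyhedra. This fact and the description of solutions by Lagrange multipliers belong to the foundations of the theory. See [1] for linear complementarity problems and [2, 3] for general AVIs.

Working with the *generalized polyhedral convex sets* of Bonnans and Shapiro [4, Definition 2.195], Yen and Yang [5] carried both results over to real normed spaces and bounded linear operators. The multiplier rule is their Theorem 4.1, and the decomposition is their Theorem 4.2. Later, Lim, Tuan, and Yen [6] used the same multiplier systems to obtain local error bounds on Hilbert spaces, for polyhedral constraints and operators with closed range.

The proof of the decomposition in [5] starts from the multiplier rule, which is derived from the Farkas lemma and a normal cone intersection rule of Luan, Yao, and Yen [7]. The pairs formed by a solution and its multipliers are split into pieces, and each piece is described by generators through the representation theorem of Luan and Yen [8, Theorem 2.7]. The pieces are then projected, closures are taken, and the converse part of the representation theorem is applied. The proof of that theorem uses, in turn, both halves of the Minkowski–Weyl theorem, the Hahn–Banach theorem, and the closedness of the sum of a closed subspace and a finite-dimensional one.

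Our purpose is to prove the decomposition without any of these tools. We keep the usual splitting by active constraints, but we never leave the original space. The one nontrivial step is a minimal counterexample argument of a few lines, adapted from Rockafellar's work on elementary vectors [9]. No outside result is invoked in the proofs.

Sect. 2 contains two lemmas on homogeneous linear inequalities. Sect. 3 treats the multiplier rule and the decomposition, and Sect. 4 concludes the paper. The entire proof of the decomposition consists of Lemma 2.1, Lemma 3.1, and the proof of Theorem 3.2.

## 2 Homogeneous Linear Inequalities on Normed Spaces

Throughout, $X$ is a real normed space with dual $X^*$, and $Z^\perp\subset X^*$ is the annihilator of a linear subspace $Z\subset X$.

**Definition 2.1.** (See [4, Definition 2.195]) A set $K\subset X$ is *generalized polyhedral convex* iff it has the form

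$$K=\{x\in L \ :\ \langle x_i^*,x\rangle\le\alpha_i\ \ \forall i\in I\},\qquad I=\{1,\dots,m\}, \tag{1}$$

where $L=a+L_0$ is a translate of a closed linear subspace $L_0\subset X$, $x_i^*\in X^*$, and $\alpha_i\in\mathbb R$.

The empty set is of this form, as the inequality $\langle 0,x\rangle\le-1$ shows.

Fix the data in (1) and put

$$Y=\{v\in L_0 \ :\ \langle x_i^*,v\rangle=0\ \ \forall i\in I\},\qquad T_J=\{v\in L_0\ :\ \langle x_i^*,v\rangle\le0\ \ \forall i\in J\}\quad (J\subset I).$$

The *sign vector* of $v\in L_0$ is

$$\sigma(v)=\big(\operatorname{sign}\langle x_i^*,v\rangle\big)_{i\in I}\in\{-1,0,1\}^m.$$

For each sign vector that occurs, choose one vector of $L_0$ having it. The chosen vectors form a set $R\subset L_0$ with at most $3^m$ elements, which we call *test directions*.

**Lemma 2.1.** *Let $J\subset I$. A functional $x^*\in X^*$ is non-negative on $T_J$ if and only if $x^*\in Y^\perp$ and $\langle x^*,r\rangle\ge0$ for all $r\in R\cap T_J$.*

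*Proof* The necessity holds because $Y$ is a linear subspace contained in $T_J$.

For the sufficiency, suppose that $\langle x^*,v\rangle<0$ for some $v\in T_J$. Choose such a $v$ for which the set

$$P(v):=\{i\in I\ :\ \langle x_i^*,v\rangle\ne0\}$$

has the fewest elements. Since $x^*\in Y^\perp$, we have $v\notin Y$, so $P(v)\neq\emptyset$. Let $r\in R$ satisfy $\sigma(r)=\sigma(v)$. Then $r\in T_J$, and hence $\langle x^*,r\rangle\ge0$. Put

$$t=\min_{i\in P(v)}\frac{\langle x_i^*,v\rangle}{\langle x_i^*,r\rangle}>0,\qquad w=v-tr\in L_0.$$

Each number $\langle x_i^*,w\rangle$ is zero or has the sign of $\langle x_i^*,v\rangle$, and it is zero at an index where the minimum is attained. Thus $w\in T_J$ and $P(w)\subsetneq P(v)$. But $\langle x^*,w\rangle\le\langle x^*,v\rangle<0$, contrary to the choice of $v$. $\square$

**Remark 2.1.** Lemma 2.1 is a form of Minkowski's theorem that polyhedral cones are finitely generated. A description of a dual cone by a subspace and finitely many directions is deduced from the representation theorem in [8, Proposition 3.5]. The passage from $v$ to $v-tr$ is the classical step in Rockafellar's decomposition into elementary vectors [9, Theorem 1]; see also Müller and Regensburger [10, Lemma 2]. Finite test sets for optimality were developed by Graver [11]. Since we allow arbitrary representatives of the sign vectors, the finiteness of $R$ is automatic. We therefore need neither elementary vectors nor a reduction to finite dimensions.

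The next statement is the Farkas lemma, with an inductive proof in the manner of Bartl [12, 13]. It will be used only for the multiplier rule.

**Lemma 2.2.** *Let $f,g_1,\dots,g_k$ be linear functionals on a real vector space $V$. Suppose that $f(v)\ge0$ whenever $g_i(v)\le0$ for all $i$. Then $f+\sum_{i=1}^k\lambda_ig_i=0$ for some $\lambda_1\ge0,\dots,\lambda_k\ge0$.*

*Proof* We use induction on $k$, for all spaces $V$ at once. If $k=0$, then $f\ge0$ on $V$, so $f=0$. Let $k\ge1$. If the hypothesis remains true without $g_k$, apply the induction hypothesis and take $\lambda_k=0$.

Otherwise, some $e\in V$ satisfies $f(e)<0$ and $g_i(e)\le0$ for all $i<k$. Then $g_k(e)>0$, and we may assume that $g_k(e)=1$. The induction hypothesis on the space $\ker g_k$ provides $\lambda_1\ge0,\dots,\lambda_{k-1}\ge0$ such that $h:=f+\sum_{i<k}\lambda_ig_i$ vanishes on $\ker g_k$. As $v-g_k(v)e\in\ker g_k$ for every $v\in V$, we get $h=h(e)g_k$. Since $h(e)\le f(e)<0$, we can take $\lambda_k=-h(e)$. $\square$

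## 3 Solution Sets of Infinite-Dimensional AVIs

In this section, $M:X\to X^*$ is a bounded linear operator, $q\in X^*$, and $K$ is given by (1). We do not assume that $X$ is complete or that $M$ is monotone, and we impose no constraint qualification.

**Definition 3.1.** (See [5, Definition 4.2]) The *generalized affine variational inequality* with data $\{M,q,K\}$ asks for a point $x\in K$ such that

$$\langle Mx+q,y-x\rangle\ge0\quad\forall y\in K. \tag{2}$$

Its solution set is denoted by $\mathcal S$.

For $x\in K$, let $I(x)=\{i\in I:\langle x_i^*,x\rangle=\alpha_i\}$. We first record the familiar reduction of (2) to feasible directions.

**Lemma 3.1.** *A point $x\in K$ belongs to $\mathcal S$ if and only if $Mx+q$ is non-negative on $T_{I(x)}$.*

*Proof* The sufficiency follows from the inclusion $K-x\subset T_{I(x)}$. Conversely, let $x\in\mathcal S$ and $v\in T_{I(x)}$. The finitely many constraints with $i\notin I(x)$ are strict at $x$, so $x+tv\in K$ for small $t>0$. Taking $y=x+tv$ in (2) gives $\langle Mx+q,v\rangle\ge0$. $\square$

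**Theorem 3.1.** (See [5, Theorem 4.1]) *A point $x\in K$ belongs to $\mathcal S$ if and only if there are $\lambda_1\ge0,\dots,\lambda_m\ge0$ with*

$$Mx+q+\sum_{i\in I}\lambda_ix_i^*\in L_0^\perp,\qquad \lambda_i\big(\langle x_i^*,x\rangle-\alpha_i\big)=0\quad\forall i\in I. \tag{3}$$

*Proof* Let $x\in\mathcal S$. By Lemma 3.1, we can apply Lemma 2.2 on $V=L_0$ to the restrictions of $Mx+q$ and of $x_i^*$, $i\in I(x)$. Setting $\lambda_i=0$ for $i\notin I(x)$, we obtain (3).

Conversely, (3) forces $\lambda_i=0$ for $i\notin I(x)$. Hence

$$\langle Mx+q,v\rangle=-\sum_{i\in I(x)}\lambda_i\langle x_i^*,v\rangle\ge0\quad\forall v\in T_{I(x)},$$

and $x\in\mathcal S$ by Lemma 3.1. $\square$

We now come to the decomposition. Its proof does not use Lemma 2.2 or Theorem 3.1.

**Theorem 3.2.** (Cf. [5, Theorem 4.2]) *The solution set of* (2) *is a union of at most $2^m$ generalized polyhedral convex sets. More precisely, $\mathcal S=\bigcup_{J\subset I}S_J$, where $S_J$ is the generalized polyhedral convex set of all $x\in X$ satisfying*

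$$\begin{cases}
x\in L,\quad Mx+q\in Y^\perp,\\
\langle x_i^*,x\rangle=\alpha_i\ \ \forall i\in J,\quad \langle x_i^*,x\rangle\le\alpha_i\ \ \forall i\in I\setminus J,\\
\langle Mx+q,r\rangle\ge0\ \ \forall r\in R\cap T_J.
\end{cases} \tag{4}$$

*Proof* For each $v\in X$, the function $x\mapsto\langle Mx+q,v\rangle$ is continuous and affine. The first line of (4) intersects $L$ with the zero sets of these functions for $v\in Y$, so it defines a closed affine subspace or the empty set. The other two lines amount to finitely many non-strict inequalities for continuous affine functions. Hence $S_J$ is generalized polyhedral convex.

By Lemma 2.1,

$$S_J=\{x\in K\ :\ J\subset I(x),\ \ Mx+q\text{ is non-negative on }T_J\}.$$

If $x\in\mathcal S$, then $x\in S_{I(x)}$ by Lemma 3.1. If $x\in S_J$, then $T_{I(x)}\subset T_J$, so $x\in\mathcal S$ by the same lemma. $\square$

**Remark 3.1.** The norm has served only to make the functions $x\mapsto\langle Mx,v\rangle$ continuous. Therefore Theorem 3.2 and its proof remain valid on any real topological vector space $X$, for any linear operator $M:X\to X^*$ such that these functions are continuous for all $v\in L_0$.

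**Remark 3.2.** All the sets $S_J$ lie in the set defined by the first line of (4), which does not depend on $J$. Moreover, $Y$, $R$, and $T_J$ are determined by $L_0$ and $x_1^*,\dots,x_m^*$ alone. So, with $M$, $L$, and the functionals $x_i^*$ fixed, (4) is a system of continuous affine conditions on $(q,\alpha,x)$, where $\alpha=(\alpha_1,\dots,\alpha_m)$. It follows that the graph of the solution map $(q,\alpha)\mapsto\mathcal S$ is a union of at most $2^m$ generalized polyhedral convex subsets of $X^*\times\mathbb R^m\times X$.

## 4 Conclusions

The decomposition theorem of Yen and Yang has been obtained, in its full generality, from one elementary lemma on sign vectors and the usual reduction to feasible directions. The pieces are given directly by the system (4), so their closedness and their generalized polyhedral form can be read off from the defining conditions. The multiplier rule follows separately from the Farkas lemma on the subspace $L_0$.

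It would be of interest to know whether the system (4), which contains no auxiliary variables, can also shorten the derivation of the error bounds in [6].
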